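# THE PRICE OF A SNAPSHOT BUDGET: TIGHT APPROXIMATION BOUNDS FOR EXPLORATION WITH CERTAINTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exploration with certainty asks for a policy of maximum pooled state entropy among those whose snapshot entropy is at most a budget $\varepsilon$. For deterministic MDPs with $n$ states, it is known to be NP-hard to come within $1/(3n)$ bits of the optimum when $\varepsilon$ is of order $n^{-3}$. Budgets bounded away from zero were left open.

We determine the best polynomial-time error, up to a constant factor, over a wide range of budgets. For polynomial horizons, we give an algorithm with error $\varepsilon+O(\log\log n)$. Under the Exponential Time Hypothesis, error $\Omega(\varepsilon)$ is unavoidable for budgets between $\omega(\log\log n)$ and $(\log n)^{1-\delta}$, even if the planner may overspend by a small constant fraction. For every fixed budget, a constant error is NP-hard. Under Gap-ETH, no polynomial-time algorithm has error $o(\log n)$ for all budgets, although error $\log n$ is trivial. The same reduction shows that the Lagrangian is hard for every rational multiplier strictly between zero and one.

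## 1 INTRODUCTION

An agent can obtain high pooled state entropy by following a long schedule or by behaving differently on each run. Anonymous (2027) separates the two using *snapshot entropy*, the uncertainty about the state when the time is known, and proposes to maximize pooled entropy under a snapshot budget $\varepsilon$. Theorem 6 of that paper proves NP-hardness for error $1/(3n)$ and budgets up to $1/(1000en^3)$. Such a budget confines the agent to essentially one route, so the theorem does not say how difficult it is to spend a budget well.

An example shows where this difficulty comes from. An agent crosses a corridor once in each of $R$ equally weighted rounds, choosing a lane each time. With $R$ lanes, a fixed schedule already uses them all equally, and randomizing only wastes budget. With $2^hR$ lanes, spreading over $2^h$ new lanes per round converts $h$ bits of uncertainty into $h$ bits of coverage. When narrow and wide corridors alternate, the runs should repeatedly gather and spread. We show that seven suitably connected corridors can encode any two-variable constraint satisfaction problem.

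**Contributions.** All results concern deterministic MDPs with a known model and a fixed initial state.

**C1. Hardness for every budget.** A universal constant error is NP-hard for every fixed budget. This answers the question left open in Section B.8 of Anonymous (2027).

**C2. Hardness proportional to the budget.** Under ETH, the unavoidable error grows linearly with $\varepsilon$. Under Gap-ETH, error $o(\log n)$ is impossible.

**C3. A matching planner.** A route within $O(\log\log n)$ bits of the best route can be found in polynomial time. Thus the optimal error is $\Theta(\varepsilon)$ in the range covered by the ETH bound.

**C4. A global threshold at $\lambda=1$.** The Lagrangian can be maximized within $O(\log\log n)$ bits for $\lambda\ge1$. The same task is NP-hard for every rational $\lambda\in(0,1)$.

## 2 RELATED WORK

**Entropy objectives.** Without a budget, maximizing pooled entropy is a concave program (Hazan et al., 2019). Mutti et al. (2022) study single-trajectory entropy and its NP-hardness. Constant additive hardness is known for *minimizing* time-indexed state entropies (Akshay et al., 2026; Krishna et al., 2026; Anonymous, 2027, Theorem 22). Those reductions rely on a random initial state. In our setting the minimum is zero and every budget is feasible.

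**Routing.** Directed orienteering counts the distinct vertices of a walk (Nagarajan & Ravi, 2011), and now has a constant-factor approximation (Zhao & Xiao, 2026). This does not control entropy, because a walk with many distinct vertices may spend most of its time on a few. Our planner borrows the cut relaxation and the use of splitting-off from this literature and adds control of visit multiplicities. The proof of C1 uses the Hamiltonian-path gadget in Sipser (2013). Gap versions of Hamiltonicity go back to Papadimitriou & Yannakakis (1993) and Karger et al. (1997).

**Two-prover games.** Our larger gaps start from the games of Moshkovitz & Raz (2010), Dinur & Steurer (2014), Dinur (2016), and Dinur & Manurangsi (2018). The new step is the reduction from games to exploration. It uses the standard power-sum construction of sets with distinct fourfold sums, a notion studied by Bose & Chowla (1962).

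## 3 PROBLEM DEFINITION

Logarithms are base 2. We view a deterministic MDP as a digraph on $n$ states with an initial state and at least one arc leaving each state. The horizon $K\ge2$ is given in unary, and the discount $\gamma\in(0,1)$ is rational. Policies may be randomized and time-dependent. A *route* is a walk of $K$ states from the initial state.

### 3.1 EXPLORATION WITH CERTAINTY

Let $w_t=(1-\gamma)\gamma^t/(1-\gamma^K)$ for $0\le t<K$. Draw $T\sim w$ independently of the run $(S_t)$ and put $X=S_T$. Following Anonymous (2027), define

$$C(\pi)=H(X),\qquad U(\pi)=H(X\mid T),\qquad \mathcal L_\lambda=C-\lambda U,$$

$$\mathrm{OPT}_\varepsilon=\max\{C(\pi):U(\pi)\le\varepsilon\}.$$

An algorithm has *error* $\alpha$ if it returns a rational policy table with

$$C(\pi)\ge\mathrm{OPT}_\varepsilon-\alpha,\qquad U(\pi)\le\varepsilon+\alpha .$$

Allowing the budget to be exceeded strengthens our lower bounds. Our own algorithm has $U=0$.

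**Lemma 1.** *Every policy satisfies $C-U\le\mathrm{OPT}_0$. Hence $\mathrm{OPT}_\varepsilon\le\mathrm{OPT}_0+\varepsilon$.*

This follows from Theorem 3 of Anonymous (2027). Explicitly, the run $\tau$ is independent of $T$, so
$$C-U=I(T;X)\le I(T;X,\tau)=H(X\mid\tau).$$
Every run is a route, so the last term is at most $\mathrm{OPT}_0$.

### 3.2 GAMES AND HYPOTHESES

A *game* $G$ is a bipartite multigraph on variables, with an alphabet $\Sigma$ and a relation $R_e\subseteq\Sigma^2$ on each edge, or *constraint*, $e$. Its value $\mathrm{val}(G)$ is the largest fraction of constraints satisfied by one labeling. We assume all relations are nonempty, since otherwise the value is visibly below one. In a *projection game*, each left label is compatible with at most one right label on each edge.

ETH states that 3SAT with $m$ clauses has no $2^{cm}$-time algorithm, for some $c>0$. Gap-ETH states the same for distinguishing satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses. Algorithms are deterministic throughout.

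## 4 PLANNING A NEARLY OPTIMAL ROUTE

**Theorem 2 (Route planning).** *For every deterministic MDP, horizon and discount, a route with coverage at least $\mathrm{OPT}_0-O(\log\log(nK))$ can be computed in polynomial time. For every budget $\varepsilon$, this route has error at most $\varepsilon+O(\log\log(nK))$.*

The second statement follows from the first by Lemma 1. For the first, we round a circulation to a closed walk in which the steps needed for connectivity form only an $O(1/\log(nK))$ fraction. Such walks handle components of small diameter. In components of large diameter, shortest paths already provide long walks with few repetitions. A dynamic program joins the pieces (Section A).

## 5 STRUCTURE AND LIMITS OF APPROXIMATION

**The cost of a budget.** Our main result shows that the term $\varepsilon$ in Theorem 2 is necessary up to a constant factor.

**Theorem 3 (Main theorem).** *The following hold on deterministic MDPs with $K\le n$ and $\gamma=1-1/K$.*

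*(a) There is a universal $c_0>0$ such that, for every fixed rational $\varepsilon\ge0$, achieving error $c_0$ is NP-hard. For budgets in $[0,c_0]$ this holds with $K=n$.*

*(b) Assume ETH. For every $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. Let $\varepsilon(n)$ be rational and computable in time $\mathrm{poly}(n)$, with*
$$\varepsilon(n)/\log\log n\to\infty,\qquad \varepsilon(n)\le(\log n)^{1-\delta}.$$
*Then no polynomial-time algorithm has error $c_\delta\,\varepsilon(n)$ at budget $\varepsilon(n)$.*

*(c) Let the budget be part of the input. No polynomial-time algorithm has error $O(\log\log n)$ unless $\mathrm P=\mathrm{NP}$. Under Gap-ETH, none has error $o(\log n)$.*

*(d) Under Gap-ETH, no algorithm with running time $f(\varepsilon)\,\mathrm{poly}(n)$, for any function $f$, has error $\varepsilon/200+O(1)$.*

Part (a) replaces both vanishing quantities in Theorem 6 of Anonymous (2027) by constants, with the same horizon and discount. In the range of (b), the best polynomial-time error lies between $c_\delta\varepsilon$ and $(1+o(1))\varepsilon$.

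**Games as exploration problems.** By Theorem 2, the choice of a single route cannot account for the gaps in (b) and (c). They come from the next reduction.

**Theorem 4 (Reduction from games).** *Fix a rational $\lambda\in(0,1)$ and let $\kappa=\lambda(1-\lambda)/(4-\lambda)$. Given a game $G$ with $N$ constraints and an integer $q\ge2$, one can construct in time $\mathrm{poly}(N,|\Sigma|,q)$ a deterministic MDP with $K\le n$ and $\gamma=1-1/K$. There is a threshold $B$, computable to any fixed precision in the same time, such that:*

*(a) Every policy satisfies $\mathcal L_\lambda\le B+1+\kappa\log(\mathrm{val}(G)+6/q)$.*

*(b) If $\mathrm{val}(G)=1$, some policy $\pi^\star$ has $\mathcal L_\lambda(\pi^\star)\ge B-4$. When $\lambda=1/2$, it also has $|U(\pi^\star)-\log N-6\log q|\le2$.*

Wide layers reward runs for spreading over variables and constraints. Narrow layers penalize runs that give different labels to the same variable. For the penalty to be effective, changing labels between rounds must already exhaust the narrow layers. We therefore first make the game invariant under a group of label shifts (Section B).

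**A global threshold at $\lambda=1$.** Proposition 7 of Anonymous (2027) shows that the local behavior of $\mathcal L_\lambda$ near a route changes at $\lambda=1$. Its global approximability changes at the same point.

**Corollary 5.** *Let $K\le n$. For $\lambda\ge1$, $\mathcal L_\lambda$ can be maximized within $O(\log\log n)$ bits in polynomial time. For each fixed rational $\lambda\in(0,1)$ this is impossible unless $\mathrm P=\mathrm{NP}$, and under Gap-ETH even accuracy $o(\log n)$ is impossible.*

Theorem 3 and Corollary 5 are proved in Section C.

## 6 CONCLUSION

In a deterministic MDP, a budget of $\varepsilon$ bits adds at most $\varepsilon$ bits of coverage. Under ETH and over a wide range of budgets, an efficient planner must lose a constant fraction of this amount in the worst case. We have not determined the best constant. At fixed budgets, a gap also remains between the constant lower bound and the $O(\log\log n)$ upper bound.

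## GUIDE TO THE APPENDIX

Section A proves Theorem 2. Section B proves Theorem 4 and can be read independently. Section C derives Theorem 3 and Corollary 5. Results from the literature are stated as (F1)–(F6) where they are first needed.

## A PROOF OF THE PLANNING GUARANTEE (THEOREM 2, SECTION 4)

Put $L=\lceil\log(nK)\rceil+8$. For a vector $Y$ of visit counts, write
$$|Y|=\sum_vY_v,\qquad \Phi(Y)=\sum_vY_v\log Y_v.$$
We apply this notation to walks through their counts. A closed walk contributes one visit per step. Convexity gives

$$\Phi(Y+Y')\le\Phi(Y)+\Phi(Y')+|Y|+|Y'|. \tag{1}$$

While the total count stays at most $2K$, adding one visit raises $\Phi$ by at most $L$. We write $\delta^+(S)$ for the arcs leaving a vertex set $S$.

**(F1)** Let $A$ be a vertex set. Suppose a nonnegative circulation $x$ has $x(\delta^+(S))\ge1$ for every $S$ containing some but not all of $A$. Then a closed walk through $A$ with at most $\lceil\log n\rceil\sum_ex_e$ steps can be found in polynomial time.

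This combines two known results. Eulerian splitting-off (Frank, 1989; Jackson, 1988) bounds the Held–Karp value of $A$ in the shortest-path metric by $\sum_ex_e$. The tour of Frieze et al. (1982) is within a factor $\lceil\log n\rceil$ of that value (Williamson, 1990). If $|A|=1$, use the empty walk.

### A.1 Closed walks with few repetitions

**Lemma 6.** *Given a state $a$ and an integer $1\le\ell\le2K$, suppose some closed walk through $a$ has length $\ell$ and $\Phi\le\mu\ell$, where $\mu\le L$. One can find in polynomial time a closed walk $W$ through $a$ with $|W|\ge\ell$ and $\Phi(W)\le(\mu+O(\log L))|W|$.*

*Proof.* *Step 1: a relaxation.* Take a circulation $x\ge0$, with outflow $x_v$ at $v$, and variables $y_{v,i}\ge0$ for $1\le i\le\ell$. Put $y_v=\sum_iy_{v,i}$. Minimize $\sum_{v,i}y_{v,i}\,i\lceil\log i\rceil$ subject to

$$x_v=\sum_i i\,y_{v,i},\qquad \sum_vx_v=\ell,\qquad y_v\le1,\qquad x(\delta^+(S))\ge y_v\quad(v\in S,\ a\notin S).$$

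Minimum cuts separate the last constraints, so this linear program is solvable in polynomial time. The assumed walk is feasible, with $y_{v,i}$ indicating exactly $i$ visits to $v$. For an optimal solution, let $b_v=x_v/y_v\in[1,\ell]$ on the support. Jensen's inequality gives

$$\sum_vx_v\log b_v\le(\mu+1)\ell. \tag{2}$$

*Step 2: choosing a level.* Decompose $x$ into at most $n^2$ simple cycles $Q$ with weights $z_Q$. Give $Q$ level $j\ge0$ if $\max_{v\in Q}y_v\in(2^{-j-1},2^{-j}]$. Let the mass $\ell_j$ be the sum of $z_Q|Q|$ over level $j$.

Levels above $2L$ use only vertices with $x_v\le\ell2^{-2L}$, so their total mass is at most $\ell/L$. The other levels with $\ell_j<\ell/L^2$ have total mass at most $3\ell/L$. All terms in (2) are nonnegative. Hence some $j\le2L$ has $\ell_j\ge\ell/L^2$ and

$$\frac1{\ell_j}\sum_{Q\text{ of level }j}z_Q\sum_{v\in Q}\log b_v\le\frac{\mu+1}{1-4/L}=\mu+O(1). \tag{3}$$

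Put $\sigma=2^jL^4$ and $\Xi=\sigma\ell_j$, so that $\Xi\ge2^jL^2\ell$.

*Step 3: a connecting walk.* Apply (F1) to $2^{j+1}x$ and $A=\{a\}\cup\{v:y_v>2^{-j-1}\}$. Its hypothesis holds because a circulation crosses each cut equally in both directions. The resulting walk $W_0$ meets every level-$j$ cycle, and
$$|W_0|\le2^{j+1}L\ell\le2\Xi/L.$$
Also $|W_0|\le2^{4L}$, so $\Phi(W_0)\le4L|W_0|\le8\Xi$.

*Step 4: rounding the cycles.* For each level-$j$ cycle, independently round $\sigma z_Q$ up or down, preserving its mean, and take that many copies. Let $Y_v$ count the visits to $v$, and let $\xi_v=\mathbb EY_v$. On these cycles $y_v\le2^{-j}$. Therefore
$$\sum_v\xi_v=\Xi,\qquad \xi_v\le\sigma x_v\le L^4b_v,\qquad \mathrm{Var}\,Y_v\le\xi_v.$$

Let $\beta_v$ be the power of two in $[2L^4b_v,4L^4b_v)$. Then $\mathbb EY_v^2\le\beta_v\xi_v$. Define

$$\nu=1+\frac1\Xi\sum_v\xi_v\log\beta_v,\qquad F=(\nu+8)|Y|-\sum_v\left(Y_v\log\beta_v+\frac{Y_v^2}{\beta_v}\right).$$

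By (3), $\nu\le\mu+O(\log L)$, and the second-moment bound gives $\mathbb EF\ge8\Xi$. Since $F$ is quadratic in independent two-valued variables, conditional expectations find an outcome with $F\ge8\Xi$ deterministically.

The inequality $\log u\le u$ now gives $\Phi(Y)\le(\nu+8)|Y|-8\Xi$. Splice the chosen cycles into $W_0$ to obtain $W$, which has polynomial length. By (1), $\Phi(W)\le(\nu+9)|W|$. Finally, $\nu\le L+4\log L+3$, so $|Y|\ge8\Xi/(\nu+8)\ge\ell$. □

### A.2 Assembling a route

*Step 1: truncation.* Replace $K$ by $\min\{K,\lceil L/(1-\gamma)\rceil\}$, keeping $L$ fixed, and extend the final output arbitrarily. The omitted weight is at most $e^{-L}$, so the coverage of any route changes by at most $1+e^{-L}\log n\le2$. With $u=K(1-\gamma)\le L+1$,

$$Kw_0\le\frac{u}{1-e^{-u}}\le L+2. \tag{4}$$

If $K\le L^3$, any route suffices, since $\mathrm{OPT}_0\le\log K$. Otherwise put $\Delta=\lceil K/L^3\rceil$. Then $\Delta w_0=O(L^{-2})$.

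*Step 2: a library of pieces.* Below, a component is a strongly connected component, and $d$ is the shortest-path distance. Let $D_a$ be the maximum of $d(a,v)+d(v,a)$ over the component of $a$. Distances within that component are at most $2D_a$. If $D_a>0$, two shortest paths form a closed walk $O_a$ through $a$, of length $D_a$, that visits each state at most twice.

The library contains the following walks of at most $K$ states, for all $a,b$ in a common component.

1. Walks that stay in one component and follow a fixed default arc at each state. We also include all valid constant walks.
2. At most $L^3$ laps of $O_a$, followed by a shortest path to $b$.
3. All prefixes of repeated laps of $O_a$.
4. For each $\ell$ with $0<L^3D_a\le\ell\le K$, the walk $P_{a,b,\ell}$ defined next, if some $a$–$b$ walk has exactly $\ell$ states.

Apply Lemma 6 at $a$ with length $\ell-1+d(b,a)$, obtaining $W$. Choose the cyclic window of $\ell-3D_a$ states of $W$ with the smallest $\Phi$. Connect $a$ to its start and its end to $b$ by shortest paths. The result $P_{a,b,\ell}$ has between $\ell-3D_a$ and $\ell$ states.

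Let $I$ be any $a$–$b$ walk of $\ell$ states. Closing $I$ by a shortest path shows that Lemma 6 applies with $\mu\le(\Phi(I)+D_aL)/(\ell-1)$. By averaging, the chosen window has $\Phi\le(\ell-3D_a)\Phi(W)/|W|$. The connections add at most $3D_aL$. Thus

$$\Phi(P_{a,b,\ell})\le\Phi(I)+O(\ell\log L). \tag{5}$$

*Step 3: dynamic programming.* A *plan* is a route partitioned into library pieces, with at most $L^3$ pairs of consecutive pieces lying in a common component. Its *cost* is $\sum_tw_t\log n_t$, where $n_t$ counts the occurrences of the state at time $t$ within its own piece. Rounding logarithms up to integers, dynamic programming over the time, the last state and the number of such pairs finds a plan within one bit of minimum cost.

A walk cannot return to a component it has left. Each state therefore lies in at most $L^3+1$ pieces. Given the state and the piece, the time has $n_T$ possible values. Hence every plan satisfies

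$$C=H(T)-H(T\mid X)\ge\log(1/w_0)-\mathrm{cost}-\log(L^3+1). \tag{6}$$

*Step 4: a comparison plan.* Cut an optimal route after every $\Delta$ states and whenever it changes component. Call the parts *chunks*. Let $c_t$ be the logarithm of the number of occurrences of its state at time $t$ within that chunk. Bounding entropy by cross-entropy against the route's unweighted visit frequencies gives

$$\mathrm{OPT}_0\le\log K-\sum_tw_tc_t. \tag{7}$$

Process the chunks in order. Suppose the current chunk has $\ell$ states and runs from $a$ to $b$.

- If $D_a=0$, keep it. If $0<D_a\le\ell/L^3$, replace it by $P_{a,b,\ell}$. In total, these replacements shorten the route by at most $3K/L^3\le3\Delta$.
- If $\ell/L^3<D_a\le\Delta$, use a piece of type 2. Define the *deficit* as the total length of the chunks treated by this rule so far, minus the total length of their replacements. Choose the largest number of laps, at most $L^3$, that keeps the deficit nonnegative. Zero laps always does so. With $L^3$ laps the deficit decreases, and with fewer it ends below $D_a$. So it never exceeds $\Delta$.
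- If $D_a>\Delta$, repeat $O_a$ until the horizon and stop.

If the last rule is never used, at most $4\Delta$ times remain. Fill them with default arcs, cutting at changes of component. The result is a plan: consecutive pieces share a component only at one of the at most $L^3-1$ regular cuts, or at the start of this filler.

*Step 5: its cost.* Pieces from the last two rules have multiplicities at most $2L^3+1$, so together they cost $O(\log L)$. The filler costs at most $4\Delta w_0L=O(1)$.

A piece from the first rule starts at most $4\Delta$ steps earlier than its chunk. Its weights are therefore at most $w_{\max(t-5\Delta,0)}$ for every time $t$ of that chunk. By (5), these pieces cost at most

$$\sum_tw_{\max(t-5\Delta,0)}\big(c_t+O(\log L)\big)\le\sum_tw_tc_t+O(\log L).$$

Here we used $c_t\le L$ and $\sum_t(w_{\max(t-5\Delta,0)}-w_t)\le5\Delta w_0$. Combining this with (4), (6) and (7), the computed plan has $C\ge\mathrm{OPT}_0-O(\log L)$. □

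## B PROOF OF THE REDUCTION FROM GAMES (THEOREM 4, SECTION 5)

### B.1 Making a game invariant under shifts

**Lemma 7.** *Let $M=q^7$. From $G$ one can construct in time $\mathrm{poly}(N,|\Sigma|,q)$ a game $G'$ with the following properties.*

*(i) It has $NM$ variables on each side and $N^3M^2$ constraints. Every degree is positive and at most twice the average.*

*(ii) Its alphabet is an abelian group $\Gamma$ of order at least $(2NM)^4$. Every relation is nonempty and invariant under $(c,c')\mapsto(c+g,c'+g)$ for all $g\in\Gamma$.*

*(iii) If $\mathrm{val}(G)=1$ then $\mathrm{val}(G')=1$. In all cases, $\mathrm{val}(G')\le\mathrm{val}(G)+6/q$.*

*Proof.* *Step 1: balancing.* Replace each variable $x$ by $\deg x$ copies. Replace each constraint $e=(x,y)$ by $N^2$ constraints with the same relation, indexed by $0\le i,i'<N$. The constraint $(e,i,i')$ joins copy $i\bmod\deg x$ to copy $i'\bmod\deg y$.

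Each side now has $N$ variables and average degree $N^2$. A copy of $x$ has positive degree at most $(\deg x)\lceil N/\deg x\rceil N\le2N^2$. The value is unchanged. In one direction, give all copies the same label. In the other, let each original variable independently draw a uniform index $i$ and use the label of that copy. From now on $G$ denotes this balanced game.

*Step 2: encoding.* Make $M$ *clones* of each variable. Choose a prime $p$ between $2NM|\Sigma|$ and twice that number. Assign distinct elements $\iota(z,a)\in\mathbb F_p$ to the pairs of a clone $z$ and a label $a$. Put

$$\Gamma=\mathbb F_p^4,\qquad \phi(z,a)=(\iota,\iota^2,\iota^3,\iota^4),\quad\text{where }\iota=\iota(z,a).$$

Since $p>4$, Newton's identities give the following property.

$(*)$ Two multisets of pairs that have the same size, at most four, and the same $\phi$-sum are equal.

For each $e=(x,y)$, join every clone $z$ of $x$ to every clone $z'$ of $y$. This constraint accepts $(c,c')$ if

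$$c-\phi(z,a)=c'-\phi(z',b)\quad\text{for some }(a,b)\in R_e. \tag{8}$$

Properties (i) and (ii) are immediate. A satisfying labeling $\sigma$ of $G$ gives the satisfying labeling $z\mapsto\phi(z,\sigma(x))$.

For the upper bound, fix a labeling $(c_z)$ of $G'$. Say that $z$ *sees* $g\in\Gamma$ if $g=c_z-\phi(z,a)$ for some label $a$. That label is then unique. For each satisfied constraint, fix a witness $(a,b)$ and *color* the constraint by the common value in (8).

*Step 3: popular colors.* Distinct clones $z,z'$ see at most one common value. Indeed, suppose they see one through labels $a,a'$ and another through $b,b'$. Then
$$\phi(z,a)+\phi(z',b')=\phi(z,b)+\phi(z',a'),$$
and $(*)$ forces $a=b$, so the values coincide.

Call $g$ *popular at $x$* if at least $q^4$ clones of $x$ see it. The clone sets of two distinct values share at most one element. There are fewer than $2q^3$ popular values at $x$, since $2q^3$ of them would cover at least $2q^7-\binom{2q^3}{2}>M$ clones. Consequently at most $2q^6$ clones of $x$, a fraction $2/q$, see more than one popular value.

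Give each clone that sees exactly one popular value the corresponding label in $\Sigma$. Label the other clones arbitrarily. These labels satisfy the original relations $R_e$ on at most a fraction $\mathrm{val}(G)$ of the constraints of $G'$, as one sees by drawing a random clone of each variable.

If a constraint's color is popular at both ends, and neither end sees a second popular value, then these labels equal its witness. Hence constraints whose color is popular at both ends form a fraction at most $\mathrm{val}(G)+4/q$.

*Step 4: the other colors.* Fix $e=(x,y)$. Consider the bipartite graph, on $M+M$ clones, of satisfied constraints over $e$ whose color is unpopular at some end. Let $\rho$ be its density.

Every four-cycle in this graph has a single color. To see this, write the equation of each edge as $c_z-c_{z'}=\phi(z,a)-\phi(z',b)$ and take the alternating sum around the cycle. The $c$-terms cancel. We obtain an equality of two fourfold $\phi$-sums, each containing each of the four clones once. By $(*)$, the two witnesses at each clone use the same label there. So adjacent edges have the same color.

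Two applications of Cauchy–Schwarz give at least $\rho^4M^4$ tuples $(z_1,z_2,z_1',z_2')$ in which all four pairs $z_iz'_j$ are edges. A fixed edge $z_1z_1'$ has at most $2M$ extensions with a repeated vertex. In every other extension, both $z_2$ and $z_2'$ see its color, which leaves at most $q^4M$ choices. Therefore

$$\rho^4M^4\le\rho M^2(2+q^4)M,$$

and $\rho\le2/q$. Adding this to the bound from Step 3 proves (iii). □

### B.2 An entropy bound for games

Write $\mathcal X,\mathcal Y,\mathcal E$ for the two sides and the constraints of $G'$.

**Lemma 8.** *Let $(e,c,c')$ be random, with $e=(x,y)$ accepting $(c,c')$ almost surely. Then*

$$H(e,c,c')-H(c\mid x)-H(c'\mid y)\le\log|\mathcal E|+\log\mathrm{val}(G').$$

*Proof.* Let $p$ denote the joint law. Label all variables independently according to $p(c\mid x)$ and $p(c'\mid y)$, using arbitrary labels for variables of probability zero. Counting only triples in the support of $p$,

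$$\mathrm{val}(G')\ge\mathbb E_p\left[\frac{p(c\mid x)\,p(c'\mid y)}{|\mathcal E|\,p(e,c,c')}\right].$$

Take logarithms and apply Jensen's inequality. □

### B.3 The seven-layer MDP

**Construction.** Let $R=|\Gamma|$. A round passes through seven disjoint layers, numbered $0,\dots,6$:

$$g\ \to\ (g,x)\ \to\ (x,c)\ \to\ (e,c,c')\ \to\ (y,c')\ \to\ (g',y)\ \to\ g'.$$

Here $g,g',c,c'\in\Gamma$, $x\in\mathcal X$ and $y\in\mathcal Y$. Layer 3 consists of the accepted triples, and $x,y$ must be the ends of $e$. Each transition preserves the coordinates common to its two layers and may choose the others freely. From layer 6 the agent may move to any element of layer 0. Lemma 7 ensures that every element has a successor.

Write $\lambda=a/b$ with positive integers $a<b$. Replace each element of an even layer by a forced path of $b-a$ states, and each element of an odd layer by a forced path of $a$ states. A round then has length $\ell=4b-a$.

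Start at the first state of element $0$ of layer 0. Set $K=R\ell$ and $\gamma=1-1/K$. Every layer has between $R$ and $R^3$ elements, so $K\le n$.

*Step 1: decomposing the objective.* Write $T=\ell Z+J$, where $Z$ is the round and $0\le J<\ell$ is the position. The weights are geometric, so $Z$ and $J$ are independent. Also $\gamma^K\ge1/4$, which gives

$$\log R-2\le H(Z)\le\log R. \tag{9}$$

Let $V_i$ be the element of layer $i$ used in round $Z$. Put $u_i=H(V_i\mid Z)$, and let $W_i$ be the probability that position $J$ belongs to layer $i$. The state determines $J$, so every policy has

$$C=H(J)+\sum_iW_iH(V_i),\qquad U=\sum_iW_iu_i.$$

The fraction of positions in layer $i$ is $\omega_i=(1-\lambda)/(4-\lambda)$ for even $i$ and $\omega_i=\lambda/(4-\lambda)$ for odd $i$. Since $\gamma^\ell\ge1-1/R$, we have $|W_i-\omega_i|\le2\omega_i/R$. Both $u_i$ and $H(V_i)-\lambda u_i$ lie in $[0,3\log R]$, and $6(\log R)/R\le1$. Thus

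$$\Big|\mathcal L_\lambda-H(J)-\sum_i\omega_i\big(H(V_i)-\lambda u_i\big)\Big|\le1,\qquad\Big|U-\sum_i\omega_iu_i\Big|\le1. \tag{10}$$

Let $h=\log(NM)$ and define

$$B=H(J)+\log R+2\omega_2h+\kappa\log|\mathcal E|.$$

*Step 2: proof of (a).* On even layers, bound entropy by the logarithm of the layer's size:
$$H(V_0),H(V_6)\le\log R,\qquad H(V_2),H(V_4)\le\log R+h.$$
On odd layers, use $H(V_i)\le H(Z)+u_i\le\log R+u_i$. We have $\lambda\omega_i=\kappa$ for even $i$ and $(1-\lambda)\omega_i=\kappa$ for odd $i$. So (10) gives

$$\mathcal L_\lambda\le1+H(J)+\log R+2\omega_2h+\kappa(-u_0+u_1-u_2+u_3-u_4+u_5-u_6).$$

By the chain rule,
$$u_1-u_0=H(x\mid g,Z)\le H(x\mid Z),\qquad u_2=H(x\mid Z)+H(c\mid x,Z).$$
The symmetric statements hold for $u_5-u_6$ and $u_4$. The alternating sum is therefore at most

$$H(e,c,c'\mid Z)-H(c\mid x,Z)-H(c'\mid y,Z).$$

Lemma 8, applied in each round, bounds this by $\log|\mathcal E|+\log\mathrm{val}(G')$. Lemma 7(iii) completes the proof of (a).

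*Step 3: proof of (b).* Let $\sigma$ satisfy $G'$, and enumerate $\Gamma$ as $g_0=0,g_1,\dots,g_{R-1}$. In round $r$, draw a uniform constraint $e=(x,y)$ and use

$$g=g'=g_r,\qquad c=\sigma(x)+g_r,\qquad c'=\sigma(y)+g_r.$$

Shift invariance makes this a valid round. It is realized by a time-dependent Markov policy $\pi^\star$ that draws $x$ in proportion to its degree and later draws a uniform constraint at $x$.

Under $\pi^\star$, each $V_i$ determines $Z$, so $H(V_i)=H(Z)+u_i$. By the degree bound,

$$u_0=u_6=0,\qquad u_1=u_2\in[h-1,h],\qquad u_4=u_5\in[h-1,h],\qquad u_3=\log|\mathcal E|.$$

Since $(1-\lambda)(\omega_1+\omega_2)=\omega_2$, equations (9) and (10) give
$$\mathcal L_\lambda(\pi^\star)\ge B-3-2\omega_2\ge B-4.$$

For $\lambda=1/2$, all $\omega_i$ equal $1/7$, and $(4h+\log|\mathcal E|)/7=\log N+6\log q$. The second inequality in (10) gives the claim about $U(\pi^\star)$. □

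## C PROOFS OF THE LOWER BOUNDS (THEOREM 3 AND COROLLARY 5, SECTION 5)

Given a rational policy table, forward propagation computes its state laws in polynomial time. Hence $C$ and $U$ can be evaluated to any fixed precision. Each reduction below decides its source problem by evaluating the returned policy.

### C.1 Fixed budgets (part (a))

**Source problem. (F2)** There is $\delta_0>0$ such that the following is NP-hard (Feige, 1998). Given a formula with three distinct variables per clause and five occurrences per variable, distinguish satisfiability from the case that every assignment violates a $\delta_0$ fraction of the clauses.

**Construction.** Let there be $v$ variables. For each, create a *row*, the two-way path

$$f,\ u_0,\ a_1,\ b_1,\ u_1,\ \dots,\ a_5,\ b_5,\ u_5,\ f'.$$

Add junctions $z_0,\dots,z_v$, with arcs from $z_{i-1}$ to both ends of row $i$ and from both ends to $z_i$. Add a loop at $z_v$ and a vertex for each clause. If the $k$th occurrence of a variable is positive and lies in clause $Q$, add $a_k\to Q\to b_k$ in its row. If it is negative, add $b_k\to Q\to a_k$. Start at $z_0$, and set $K=n=19v+1+5v/3$ and $\gamma=1-1/n$.

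**Yes-instances.** Cross true rows rightward and false rows leftward, with one detour to each clause. This route is Hamiltonian, so $\mathrm{OPT}_0=H(w)$.

**No-instances.** Suppose a route makes $r$ repeated visits, and hence misses $r$ vertices. Delete the repeated visits and add the missed vertices as singletons. This covers the graph by at most $2r+1$ disjoint paths. Call a row *clean* if no endpoint of these paths lies in it.

In a clean row, each $u_k$ is crossed either rightward or leftward. We claim that all are crossed in the same direction. Suppose occurrence $k$ is positive; the negative case is its mirror image.

- If the cover uses $u_{k-1}\to a_k$ and $u_k\to b_k$, then neither out-neighbor of $b_k$ can be its successor.
- If it uses $a_k\to u_{k-1}$ and $b_k\to u_k$, then neither in-neighbor of $a_k$ can be its predecessor.

Both cases contradict cleanliness, which proves the claim.

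Assign the variable of each clean row according to its direction, and the others arbitrarily. A leftward row uses $a_k\to u_{k-1}$, so it cannot enter a clause through a positive occurrence. The symmetric statement holds for rightward rows. Thus every violated clause either starts a path or is entered from an unclean row. There are at most $2(2r+1)$ unclean rows, so at most $11(2r+1)$ clauses are violated. By (F2), $r\ge\delta_1n$ for a universal $\delta_1>0$ and all large $n$.

Every weight is at least $1/(en)$. At the time $t$ of a repeated visit, $\mathbb P(T=t\mid X=S_t)\le1/2$, because the earlier visit has larger weight. Hence
$$H(w)-C=H(T\mid X)\ge\delta_1/e.$$
Fix a positive rational $c_0\le\delta_1/(4e)$. By Lemma 1, every policy on a no-instance has

$$C-U\le H(w)-4c_0. \tag{11}$$

**Small budgets.** If $\varepsilon\le c_0$, a policy with error $c_0$ on a yes-instance has $C-U\ge H(w)-3c_0$. This separates the two cases with $K=n$.

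**Arbitrary fixed budgets.** Glue $2^{\lceil2\varepsilon\rceil}$ copies of the graph at $z_0$, keeping $K$ and $\gamma$. No arc enters $z_0$, so each route stays in one copy and (11) still holds.

On a yes-instance, draw the copy from a law of entropy $\varepsilon/(1-w_0)\le2\varepsilon$ and follow its Hamiltonian route. This gives $U=\varepsilon$ and $C=H(w)+\varepsilon$. A policy with error $c_0$ therefore has $C-U\ge H(w)-2c_0$, which again separates the cases. □

### C.2 From game value to additive error

**Lemma 9.** *Let $0<s\le1/2$ and $\varepsilon\ge\log N+6\log(1/s)+9$. From a game with $N$ constraints, one can build in time $\mathrm{poly}(N,|\Sigma|,2^\varepsilon)$ an instance with budget $\varepsilon$ on which any policy with error*

$$\alpha\le\tfrac1{21}\log(1/s)-8$$

*allows one to distinguish $\mathrm{val}(G)=1$ from $\mathrm{val}(G)\le s$.*

*Proof.* Let $q$ be the largest power of two with $\lceil\log N\rceil+6\log q+2\le\varepsilon$. Then $\log N+6\log q>\varepsilon-9$, so $q\ge1/s$. Apply Theorem 4 with $\lambda=1/2$, for which $\kappa=1/14$.

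If the value is one, then $\varepsilon-11\le U(\pi^\star)\le\varepsilon$. The returned policy has $C\ge C(\pi^\star)-\alpha$ and $U\le U(\pi^\star)+11+\alpha$. Hence
$$\mathcal L_{1/2}\ge B-9.5-1.5\alpha\ge B+2.5-\tfrac1{14}\log(1/s).$$

If the value is at most $s$, every policy has
$$\mathcal L_{1/2}\le B+1+\tfrac1{14}\log(7s)\le B+1.5-\tfrac1{14}\log(1/s).\qquad\square$$

### C.3 Growing budgets (parts (b)–(d))

We use four results on games.

**(F3)** For any soundness $s=s(m)>0$, 3SAT of size $m$ reduces to distinguishing value $1$ from value at most $s$ in a projection game with $m^{1+o(1)}\mathrm{poly}(1/s)$ constraints and $\log|\Sigma|\le\mathrm{poly}(1/s)$. The time is polynomial in the size of the explicit output (Moshkovitz & Raz, 2010).

**(F4)** If a projection game has value at most $\rho$, its $r$-fold parallel repetition has value at most $(2\sqrt\rho/(1+\rho))^{r/2}\le(4\rho)^{r/4}$ (Dinur & Steurer, 2014, Theorem 1.1).

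**(F5)** For every constant $A$, it is NP-hard to distinguish value $1$ from value at most $(\log N)^{-A}$ in games of size $N$ with alphabet size at most $N$ (Dinur & Steurer, 2014, Corollary 1.4).

**(F6)** Under Gap-ETH, no algorithm running in time $f(k)\,\mathrm{poly}(k|\Sigma|)$ distinguishes value $1$ from value below $2^{(\log k)^{2/3}}/k$ for binary constraint systems on the complete graph with $k$ variables (Dinur & Manurangsi, 2018, Theorem 2).

**Part (b).** Given a large formula of size $m$, put $n=2^{\lceil\sqrt m\rceil}$ and $\varepsilon=\varepsilon(n)$. Choose $\eta=\eta(\delta)\in(0,1)$ so small that (F3), with soundness $m^{-\eta}$, gives at most $m^2$ constraints and $\log|\Sigma|\le m^{\delta/4}$.

Repeat this game $r=\lfloor\varepsilon/(4\log m)\rfloor$ times. The lower bound on $\varepsilon$ ensures that $r\to\infty$. By (F4), the soundness is at most $s=m^{-\eta r/8}$ for large $m$. The repeated game has

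$$\log N\le\varepsilon/2,\qquad \log(1/s)=(1-o(1))\,\eta\varepsilon/32.$$

Lemma 9 therefore applies with error $\eta\varepsilon/700$.

The number of states in its MDP is $2^{O(\varepsilon+rm^{\delta/4})}=2^{O(m^{1/2-\delta/4})}$, which is less than $n$. Add unreachable states with self-loops until there are exactly $n$. A polynomial-time planner would now decide the formula in time $2^{O(\sqrt m)}$, contradicting ETH. So we may take $c_\delta=\eta/700$. □

**Part (c).** Apply Lemma 9 to (F5), using the smallest admissible integer budget. Then $n=N^{O(1)}$, and error $(A/21)\log\log N-8$ is NP-hard. Since $A$ is arbitrary, the first claim follows.

For the second claim we use unordered repetition, an idea of Dinur (2016). The clause–variable game of a Gap-ETH formula is a projection game with $N_0=\Theta(m)$ constraints and constant alphabet. Its value is either one or bounded away from one.

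Fix a small $\beta>0$ and let $r=\lfloor\beta N_0\rfloor$. Form a game with one constraint for each $r$-element set of base constraints. Its two variables are the set of their left ends and the set of their right ends. A label is an $r$-tuple of base labels, assigned to the members of the set in a fixed order, with unused entries ignored. The constraint checks all $r$ base constraints. Value one is preserved.

Any labeling of this game gives a strategy for ordinary $r$-fold repetition. Also, $r$ independent constraints are distinct with probability at least $(1-\beta)^r$, and then they form a uniform set. By (F4), the value on no-instances is at most
$$(1-\beta)^{-r}2^{-cr}\le2^{-cr/2},$$
for a constant $c>0$ and all sufficiently small $\beta$.

Lemma 9, with the smallest admissible integer budget, now gives $\log n=O(\beta m\log(1/\beta))$ and tolerates error $\Omega(\beta m)$. For each fixed $\beta$, error $o(\log n)$ is eventually within this tolerance. A polynomial-time planner with that error would solve gap 3SAT in time $2^{O(\beta m\log(1/\beta))}$, where the implied constant does not depend on $\beta$. Taking $\beta$ small contradicts Gap-ETH. □

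**Part (d).** Make the system in (F6) bipartite by taking a left and a right copy of each variable and both orientations of each constraint. This preserves value one. It at most doubles the value, as one sees by letting each variable choose one of its two labels at random.

Thus, for large $k$, we have $N\le k^2$ and soundness $s=k^{-0.99}$. Apply Lemma 9 with $\varepsilon=\lceil8\log k\rceil+9$. Its tolerance $(0.99/21)\log k-8$ exceeds $\varepsilon/200+O(1)$ for all large $k$. Bounded $k$ can be handled by exhaustive search in polynomial time. The assumed algorithm would therefore contradict (F6). □

### C.4 The multiplier threshold (Corollary 5)

For $\lambda\ge1$, Lemma 1 gives $\mathcal L_\lambda\le C-U\le\mathrm{OPT}_0$. A route has $\mathcal L_\lambda=C$, so Theorem 2 gives the stated accuracy.

For rational $\lambda\in(0,1)$, apply Theorem 4 with $q=\lceil1/s\rceil$ to the two families of games used in part (c). The maximum of $\mathcal L_\lambda$ is at least $B-4$ on yes-instances and at most $B+1+\kappa\log(7s)$ on no-instances. The gap is $\kappa\log(1/s)-O(1)$, and the bounds on $n$ are of the same form as before. Both arguments of part (c) therefore apply, with $\kappa/2$ in place of $1/21$. □
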